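# The Exponent 5/4 in Multi-Agent Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Markov games (RMGs) model agents who compete while guarding against errors in the transition kernel. For $R$-contamination sets, Jiao and Li (2024) learn an $\varepsilon$-robust coarse correlated equilibrium (CCE) from $\widetilde O(H^3SmA\min\{H,1/R\}/\varepsilon^2)$ samples, with horizon $H$, $S$ states, $m$ agents and $A$ actions per agent. Their lower bound needs $R$ to stay away from one. We study how far the rate can be improved on the remaining range. The cost of learning the transitions decays like $(1-R)^2$. What is left is the cost of finding an equilibrium in an unknown deterministic reward table, and we prove that it is superlinear in $A$. With logarithmically many agents and at high accuracy, an $\varepsilon$-CCE of a one-shot game requires $\widetilde\Omega(A^{5/4}/\varepsilon)$ exact payoff queries, and a new algorithm attains this bound. In the same regime, for every $R\in[0,1]$, the minimax sample complexity of RMGs is
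$$\frac{(1-R)^2H^3SA\min\{H,1/R\}}{\varepsilon^2}+\frac{H^2SA^{5/4}}{\varepsilon},$$
up to logarithms and a factor of at most $\min\{H^2,S,A^{1/4}\}$ in the second term. When the kernel is known and $R\in(0,1)$ is fixed, the second term alone is the minimax rate.

## 1 Introduction

In a robust Markov game, each agent judges a joint policy by its return under the least favorable kernel in an uncertainty set. A standard learning target is a robust CCE, and a standard measure of cost is the number of calls to a generative model. Write $L=\min\{H,1/R\}$. Jiao and Li (2024) showed that $\widetilde O(H^3SmAL/\varepsilon^2)$ calls suffice under $R$-contamination. Their lower bound matches this when $m$ is at most logarithmic and $R<c_R$, for a constant $c_R<1$.

The restriction on $R$ reflects a real change in the problem. The nominal kernel enters the Bellman equation with weight $1-R$, so its noise fades as $R\to1$, and the rewards have no noise at all. Their algorithm still pays $\varepsilon^{-2}$, because it averages over sampled actions of the other agents. Reading the whole reward table avoids this, but costs $HSA^m$.

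We ask for the true price of the other agents' actions. One might expect it to be linear in $A$, as the known minimax rates for CCE are. The answer is $A^{5/4}/\varepsilon$.

### 1.1 Our contributions

- **A superlinear lower bound.** We construct games in which every adaptive randomized algorithm needs $\widetilde\Omega(A^{5/4}/\varepsilon)$ exact queries, however its output is represented. Hence no bound of the form $\mathrm{poly}(m,A)+\mathrm{poly}(m)A^{5/4-c}/\varepsilon$ is possible.
- **A matching algorithm.** We attain the exponent $5/4$. The algorithm tolerates noise at a leading cost linear in $A$, which gives the factor $(1-R)^2$.
- **The full range of uncertainty.** We transfer both bounds to RMGs and show that the factor $(1-R)^2$ is optimal under adaptive sampling.

| Work | Setting | Rate | Status |
|---|---|---|---|
| Jiao and Li (2024) | $R\in[0,1)$ | $H^3SAL/\varepsilon^2$ | lower bound for $R<c_R$ |
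| Regret dynamics | one-shot | $A/\varepsilon^2$ | upper bound |
| **This work** | one-shot | $A^{5/4}/\varepsilon$ | tight |
| **This work** | known kernel, fixed $R\in(0,1)$ | $H^2SA^{5/4}/\varepsilon$ | tight |
| **This work** | $R\in[0,1]$ | $(1-R)^2H^3SAL/\varepsilon^2+H^2SA^{5/4}/\varepsilon$ | first term tight, second within $\min\{H^2,S,A^{1/4}\}$ |

*Table 1. Rates up to logarithms, for logarithmically many agents. Corollary 1 gives the ranges of $\varepsilon$.*

### 1.2 Related works

**Standard and robust Markov games.** Li et al. (2022) obtained the rate $\widetilde O(H^4SmA/\varepsilon^2)$ for standard games, which Jiao and Li (2024) extended to contamination sets. Total variation sets were treated by Shi et al. (2024a,b) and Wang (2026). All these guarantees scale at least as $\varepsilon^{-2}$.

**Payoff queries.** Regret dynamics find an $\varepsilon$-CCE with $\widetilde O(mA/\varepsilon^2)$ queries; see Goldberg and Roth (2016) and Hart and Nisan (2018). Babichenko and Barman (2015) and Hart and Nisan (2018) proved lower bounds exponential in $m$, for deterministic algorithms or exponentially small $\varepsilon$. These are the closest lower bounds to ours. They concern two-action games, and the randomized bound either charges for the support of the output or requires zero error. We borrow their device of summing regrets and viewing payoffs as flows.

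**Other borrowed ideas.** We hide our flows in random harmonic games (Candogan et al., 2011). Lemma 1 extends a simulation argument of Smith and Thakurta (2022). Lemma 3 uses the classical detection threshold for a signal of unknown direction (Ingster and Suslina, 2003). Our algorithm uses the duality of Hart and Schmeidler (1989) to generate cutting planes. Papadimitriou and Roughgarden (2008) and Jiang and Leyton-Brown (2015) did this with access to exact expected payoffs.

**Notations and organization.** Let $d=mA$ with $A\ge2$, and $\ell=\log(2mHSA)+\log(H/\varepsilon)$. A tilde hides powers of $\ell$. The letters $c,C$ denote positive absolute constants that may change between uses. We write $x^-=\max\{-x,0\}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Section 2 gives the model, Section 3 the algorithm and results, and Section 4 the proof of the main lower bound. Section 5 lists what remains open. The other proofs are in the appendices.

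## 2 Background

### 2.1 One-shot games

Player $i$ has payoff $u_i:[A]^m\to\mathbb R$. The regret vector $U(\mathbf a)\in\mathbb R^d$ of a profile $\mathbf a$ has entries
$$U_{i,j}(\mathbf a)=u_i(j,\mathbf a_{-i})-u_i(\mathbf a).$$
For a distribution $\mu$ on profiles, let $\mathsf{reg}_i(\mu)=\max_j\mathbb E_\mu U_{i,j}$. This may be negative. We call $\mu$ an $\varepsilon$-CCE if every $\mathsf{reg}_i(\mu)\le\varepsilon$. The *total regret* is $\Gamma(\mu)=\sum_i\mathsf{reg}_i(\mu)$.

For a positive vector $y\in\mathbb R^d$, let $x(y)$ be the product distribution in which player $i$ plays $j$ with probability proportional to $y_{i,j}$. Resampling one player's action preserves a product law, so
$$\mathbb E_{\mathbf a\sim x(y)}[\,y\cdot U(\mathbf a)\,]=0.\tag{1}$$

### 2.2 Robust Markov games

An RMG has deterministic rewards $r_{i,h}(s,\mathbf a)\in[0,1]$ and a nominal kernel $P^0$. An adversary may replace each row $P^0_{h,s,\mathbf a}$ by $(1-R)P^0_{h,s,\mathbf a}+RP'$, for any distribution $P'$.

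**Robust values.** The values of a possibly correlated Markov policy $\pi$ satisfy $V^\pi_{i,H+1}=0$ and
$$V^\pi_{i,h}(s)=\mathbb E_{\mathbf a\sim\pi_h(\cdot|s)}\big[r_{i,h}(s,\mathbf a)+(1-R)P^0_{h,s,\mathbf a}V^\pi_{i,h+1}\big]+R\min V^\pi_{i,h+1}.$$
Let $W^\pi_{i,h}$ solve the same recursion without its last term. By induction,
$$V^\pi_{i,1}(s)=W^\pi_{i,1}(s)+R\sum_{h=2}^H\min W^\pi_{i,h}.\tag{2}$$

**Equilibria.** Define $\mathsf{gap}(\pi)=\max_{i,s,\pi_i'}\{V_{i,1}^{\pi_i'\times\pi_{-i}}(s)-V^\pi_{i,1}(s)\}$. An $\varepsilon$-robust CCE is a policy with gap at most $\varepsilon$.

**Sampling mechanism.** A query $(h,s,\mathbf a)$ returns all the rewards there and a draw from $P^0_{h,s,\mathbf a}$. As in the algorithm of Jiao and Li (2024), rewards are observed through queries.

Let $\mathsf N^\star$ be the least budget with which an adaptive randomized algorithm finds an $\varepsilon$-robust CCE of every instance with probability at least $3/4$. Let $\mathsf N^\star_{\rm rew}\le\mathsf N^\star$ be the same quantity when $P^0$ is known. For $H=S=1$, both equal the payoff-query complexity of CCE. We do not charge for computation.

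## 3 Sample complexity over the full range of uncertainty

### 3.1 Algorithm description

The core routine solves a one-shot game to accuracy $O(\delta)$, where $\delta\le1$. A query returns an unbiased payoff vector in $[0,1]^m$, each entry within $\sigma$ of its mean. To *estimate $U(\mathbf a)$ to accuracy $\alpha$*, we average $1+\lceil C\ell\sigma^2/\alpha^2\rceil$ fresh samples of each coordinate.

The routine keeps a log-concave weight $f$ on the probability simplex in $\mathbb R^d$. Let $\Phi=\log\int f$, with respect to the uniform probability measure. Let $\bar y$ be the mean of $y$ under the density proportional to $f$, and define the seminorm $\rho$ by
$$\rho(u)^2=\mathrm{Var}_f(y\cdot u)+(\bar y\cdot u)^2/d .$$

**Algorithm 1.** Put $\lambda=d$ if $\sigma>0$ and $\lambda=1$ if $\sigma=0$. Set
$$z_0=\lambda\delta,\qquad B=4\lambda^2\delta,\qquad\eta=1/(200\lambda^3\delta).$$
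The *levels* are $z_0$ and the numbers $2^jz_0\le1$, $j\ge1$. Let $K$ be a large constant.

1. Start from $f(y)=\exp(-d\sum_jy_j\log y_j)$.
2. While $\Phi>-d\log(2e/\delta)$, draw $\mathbf a\sim x(\bar y)$ and make one of the following moves, with probability proportional to its rate.
   - *Tilt*, at rate $1/\eta$. Obtain an estimate $\widehat U$ of $U(\mathbf a)$ to accuracy $B$. Multiply $f(y)$ by $\exp\big(\eta(\min\{y\cdot\widehat U,2B\}-2\delta)\big)$.
   - *Probe at level $z$*, at rate $Kz$. Run a test that accepts if $\rho(U(\mathbf a))\ge z$ and rejects if $\rho(U(\mathbf a))\le z/2$. At level $z_0$, always accept. On acceptance, *cut*: obtain $U^+\in[-1,1]^d$ with $U(\mathbf a)\le U^+\le U(\mathbf a)+z_0\mathbf 1$, and multiply $f(y)$ by $\mathbb 1\{y\cdot U^+\ge0\}$.
3. Output a mixture of the profiles used in tilts and cuts.

Appendix B specifies the test and the mixture. The test can discard an unhelpful profile after reading only a few of its $d$ regrets. For an RMG, we run the routine at every state, backwards in $h$.

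### 3.2 Main results

The first theorem, proved in Appendix B, bounds the cost of this procedure.

**Theorem 1.** For every $R\in[0,1]$ and $\varepsilon\in(0,H]$,
$$\mathsf N^\star=\widetilde O\Big(\frac{(1-R)^2H^3SdL^2}{\varepsilon^2}+\frac{H^2Sd^{5/4}L}{\varepsilon}+HSd^5\Big).$$
If $P^0$ is known or deterministic, then $\widetilde O(H^2Sd^{5/4}L/\varepsilon+HSd^2)$ queries suffice.

Our main result is that the exponent $5/4$ is necessary. Below, $A_0$ is a large and $c_0$ a small absolute constant, and $\varepsilon_0=c_0A^{-3/4}\ell^{-2}$.

**Theorem 2.** Let $A\ge A_0$ and $A^{m-4}\ge H/\varepsilon$.

(a) If $\varepsilon\le\varepsilon_0$, then $\mathsf N^\star_{\rm rew}=\widetilde\Omega\big((H^2+S)A^{5/4}/\varepsilon\big)$ for every $R\in[0,1]$.

(b) If $H,S\ge3$ and $\varepsilon\le R(1-R)\varepsilon_0$, then $\mathsf N^\star_{\rm rew}=\widetilde\Omega\big(R(1-R)H^2SA^{5/4}/\varepsilon\big)$.

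Some condition on $m$ is needed, since otherwise the whole table can be read. A constant $m$ suffices when $H/\varepsilon$ is polynomial in $A$. Two simpler lower bounds are proved in Appendix C.

**Theorem 3.** Let $A\ge A_0$ and $H,S\ge2$.

(a) If $\varepsilon\le c_0(1-R)H$, then $\mathsf N^\star=\Omega\big((1-R)^2H^3SAL/\varepsilon^2\big)$.

(b) If $A^{m-4}\ge H/\varepsilon$ and $\varepsilon\le c_0RH\ell^{-2}$, then $\mathsf N^\star_{\rm rew}=\widetilde\Omega(RH^2SA/\varepsilon)$.

Appendix D combines these theorems.

**Corollary 1.** Let $A\ge A_0$, $A^{m-4}\ge H/\varepsilon$ and $m=\widetilde O(1)$.

(i) For $H=S=1$ and $\varepsilon\le\varepsilon_0$, the payoff-query complexity of $\varepsilon$-CCE is $\widetilde\Theta(A^{5/4}/\varepsilon)$.

(ii) For fixed $R\in(0,1)$, $H,S\ge3$ and $\varepsilon\le R(1-R)\varepsilon_0$, we have $\mathsf N^\star_{\rm rew}=\widetilde\Theta(H^2SA^{5/4}/\varepsilon)$.

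(iii) For $H,S\ge2$, $\varepsilon\le\varepsilon_0A^{-3}$ and every $R\in[0,1]$, up to logarithms,
$$\frac{(1-R)^2H^3SAL}{\varepsilon^2}+\frac{H^2SA^{5/4}}{\varepsilon\min\{H^2,S,A^{1/4}\}}\ \lesssim\ \mathsf N^\star\ \lesssim\ \frac{(1-R)^2H^3SAL}{\varepsilon^2}+\frac{H^2SA^{5/4}}{\varepsilon}.$$

## 4 Analysis

In the hard game, player 1 faces a matrix with about $A$ rows and $N$ columns, and auxiliary players jointly choose the column. About $A$ special columns carry random vectors of norm about $A^{1/4}$. This is the largest norm at which a vector of unknown direction stays hidden in unit noise.

Neglecting the special columns causes regret $A^{1/4}/N$, while locating them takes about $AN$ queries. A learner can also cover them by spreading its mass blindly, and two further players rule this out. Setting $\varepsilon\approx A^{1/4}/N$ gives the exponent.

### 4.1 Notations and technical lemmas

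The three lemmas below are proved in Appendix A. The first reduces adaptive access to correlated Gaussian data to a simpler form of access.

**Lemma 1.** Let $X=\mathcal M\omega+\mathcal N\zeta$, where $\omega$ lies in a known subspace $\Omega$, the linear maps $\mathcal M,\mathcal N$ are known, and $\zeta$ is standard Gaussian. An algorithm reads coordinates of $X$ adaptively. To each set $Q$ that it may have read, assign a set $\overline Q$ of coordinates of $\omega$, increasing in $Q$. Suppose that every $\omega'\in\Omega$ vanishing on $\overline Q$ admits a $z$ with
$$(\mathcal Nz)_Q=(\mathcal M\omega')_Q,\qquad\|z\|\le C_1\|\omega'\|.$$
Then a simulator can generate the answers, with exactly the right law for every $\omega$, from one observation $\omega+\mathsf{Normal}(0,C_1^{-2}I)$ and the values of $\omega$ on $\overline Q$.

**Transfers.** Let $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_n$ and $N=|\mathcal B|$. A *transfer* is a tuple $w=(w_1,\dots,w_n)$ of functions on $\mathcal B$ with $\sum_{b_i}w_i(b_i,b_{-i})=0$ for all $i,b_{-i}$. Its *total* is the function $\sum_iw_i$. A player who controls $b_i$ and receives $\pm w_i$ can guarantee zero by playing uniformly.

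Let $K_i$ average a function over its first $i$ coordinates. For $\phi$ with $\sum_b\phi(b)=0$, put $(\mathcal M\phi)_i=K_{i-1}\phi-K_i\phi$. This is a transfer with total $\phi$ and norm $\|\phi\|$. Define
$$\mathsf T(\phi)=\mathcal M\phi+9\sqrt n\,\zeta,$$
where $\zeta$ is standard Gaussian on the space of transfers with total zero.

**Lemma 2.** Any $q$ adaptive evaluations of $\mathsf T(\phi)$ at points of $\mathcal B$ can be simulated from $\phi+\mathsf{Normal}(0,I)$ and at most $4(n+1)q$ adaptively read values of $\phi$. These values include those at the evaluated points.

**The random matrix.** Let $\kappa$ be a small absolute constant and $p$ a large multiple of 64. Assume $N\ge p$, and put
$$k=p/32,\qquad\gamma=p^{-1/4}/21,\qquad\Delta=p^{1/4}/N.$$
Fix a subspace $E\subset\mathbb R^p$ of dimension $p/2$ whose projector satisfies
$$\|\Pi_Ex\|\ge\|x\|/2\quad\text{whenever $x$ has at most $2\kappa p$ nonzero entries}.\tag{3}$$
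A random subspace works. A fixed unit vector has projection at least $0.6$ with probability $1-e^{-cp}$, and the sparse unit vectors have a $0.1$-net of size $e^{O(\kappa\log(1/\kappa))p}$.

Draw a uniform $k$-subset $T\subset\mathcal B$. Let $g_b\sim\mathsf{Normal}(0,\gamma^2I_p)$ independently for $b\in T$, and let $g_b=0$ otherwise. Put $v=\sum_bg_b$, and let $G$ have columns $g_b-v/N$. Let $\Xi$ be standard Gaussian on the space of $p\times N$ matrices with columns in $E$ and zero row sums. Set
$$M=G+\Xi,\qquad w^j=\mathsf T(M(j,\cdot)),$$
with independent transfer noise for each row $j$. For a distribution $\mu$ on $\mathcal B$, let $\mathcal L(\mu)=\{b:\mu(b)\ge1/(2N)\}$.

**Lemma 3.** Let a query $(j,b)$ return $M(j,b)$ and $w^j(b)$. If an algorithm makes at most $\kappa^2pN/(4n+4)$ queries and outputs $\mu$, then
$$\mathbb P\big(\|M\mu\|_\infty<\Delta/1344\ \text{ and }\ |\mathcal L(\mu)|\le\kappa N\big)\le0.03 .$$

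### 4.2 Proof of Theorem 2

**Step 1: constructing the game.** There are $n+3$ players:

- player 1 chooses $(j,e)\in[p]\times\{\pm1\}$;
- player 2 chooses $(j',e')\in[p]\times\{\pm1\}$;
- player 3 chooses $l\in[p]\cup\{\mathsf{out}\}$;
- player $3+i$ chooses $b_i\in\mathcal B_i$.

Independently draw a fair bit $\chi$, a uniform $\theta\in[p]$, and a set $T'$ containing each $b\in\mathcal B$ independently with probability $p/N$. Call the pairs $(\theta,b)$ with $b\in T'$ *marked*, and put $\tau=p^{-3/4}$.

For each $(j',b)$, the *line* $Z(j',\cdot,b)$ is an independent standard Gaussian vector in the zero-sum hyperplane of $\mathbb R^p$. If the pair is marked, add $\chi\tau$ to every entry of the line. The payoffs are
$$u_1=eM(j,b),\qquad u_{3+i}=-e\,w^j_i(b),\qquad(u_2,u_3)=\begin{cases}e'Z(j',l,b)\cdot(1,-1),&l\in[p],\\(0,-\Delta),&l=\mathsf{out}.\end{cases}$$

**Step 2: bounding the total regret.** For a distribution $\mu$ on profiles, $M\mu$ and $\mathcal L(\mu)$ refer to its marginal on $b$. Put $Z_\theta(\mu)=\mathbb E_\mu[Z(\theta,l,b)\mathbb 1\{l\ne\mathsf{out}\}]$.

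The payoffs sum to $-\Delta\mathbb 1\{l=\mathsf{out}\}$. By deviating, player 1 can obtain $\|M\mu\|_\infty$, player 2 can obtain $|Z_\theta(\mu)|$, and each player $3+i$ can obtain zero. Player 3 can play $\mathsf{out}$ or a uniform $l\in[p]$. Hence
$$\Gamma(\mu)\ge\|M\mu\|_\infty+|Z_\theta(\mu)|+\Delta\,\mu(\mathsf{out})-\min\{\Delta,\ \tau\mu(\text{marked})\}.\tag{4}$$

**Step 3: comparing the two values of $\chi$.** We claim that the output of any algorithm making at most $cpN/n$ queries in expectation satisfies
$$\mathbb P\big(\Gamma(\mu)\ge\kappa\Delta/100\big)\ge0.45,\qquad\mathbb E[\Gamma(\mu)^-]\le10^{-5}\kappa\Delta.\tag{5}$$
Put $\beta=10^{-6}\kappa$, and take $c$ small and $p$ large in terms of $\kappa$.

When $\chi=0$, the run is independent of $(\theta,T')$, and each line is marked with probability $1/N$. The expected number of queries to marked lines is therefore at most $2cp$, and $\mathbb E[\tau\mu(\text{marked})]=\Delta/p$. By Markov's inequality, except with probability $2\beta$,
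$$\text{at most $\kappa p/8$ queries meet marked lines, and }\ \tau\mu(\text{marked})\le\beta\Delta.\tag{6}$$

Now use the same $M$, transfers, $\theta$, $T'$, unmarked lines and random seed for both values of $\chi$. Stop a run before it exceeds $\kappa p/8$ queries to marked lines.

Suppose $r$ entries of a marked line have been read. Its unread entries have the same conditional covariance for both values of $\chi$, with variances $1-1/(p-r)\ge1/2$. Their conditional means are larger by $p\tau/(p-r)\in[\tau,2\tau]$ when $\chi=1$. By the chain rule, the KL divergence between the stopped transcripts is at most $(\kappa p/8)\cdot4\tau^2\le p^{-1/2}$.

By Pinsker's inequality, we can couple the runs so that, except with probability $3\beta$, they have the same transcript and output, and (6) holds. On this event, couple the unread entries by their mean shift. The two arrays then satisfy $Z^1\ge Z^0$ entrywise, with $Z^1=Z^0+\tau$ on every marked line that was never queried.

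By (4), both total regrets are at least $-\beta\Delta$ on this event, and they are always at least $-\Delta$. So $\mathbb E[\Gamma^-]\le4\beta\Delta$, which gives the second half of (5).

Suppose that on this event both total regrets are below $\kappa\Delta/100$. By (4), each of
$$\|M\mu\|_\infty,\qquad|Z^0_\theta(\mu)|,\qquad|Z^1_\theta(\mu)|,\qquad\Delta\mu(\mathsf{out})$$
is at most $\kappa\Delta/80$. The run with $\chi=0$ exceeds the budget of Lemma 3 with probability at most $\beta$. Outside a further event of probability $0.03+\beta$, we therefore have $|\mathcal L(\mu)|>\kappa N$.

Since $\mu(\mathsf{out})\le\kappa/8$, at least $\kappa N/2$ columns then satisfy $\mu(b,\,l\ne\mathsf{out})\ge1/(4N)$. In the run with $\chi=0$, this set of columns is independent of $T'$. By a Chernoff bound, outside an event of probability $\beta$, it contains at least $\kappa p/4$ elements of $T'$. By (6), at least $\kappa p/8$ of the corresponding marked lines were never queried. Thus
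$$Z^1_\theta(\mu)-Z^0_\theta(\mu)\ge\tau\cdot\frac{\kappa p}{8}\cdot\frac1{4N}=\frac{\kappa\Delta}{32}>2\cdot\frac{\kappa\Delta}{80},$$
a contradiction. With probability at least $0.9$, one of the two total regrets is therefore at least $\kappa\Delta/100$. Averaging over $\chi$ proves (5).

**Step 4: embedding independent copies.** Let $p$ be the largest multiple of 64 with $2p\le A$. Spare actions duplicate existing ones, and spare players receive constant rewards.

We place $\nu$ independent copies of the game in an RMG, with rewards $1/2+u_i/(C\ell)$. We will have $n\le\log_2N=O(\ell)$. Gaussian tail bounds then put all rewards in $[0,1]$ with probability $0.99$; otherwise we clip them. We use three fixed kernels.

1. All transitions lead to state 1, which holds one copy at each step. Other states pay 1. State 1 is always worst, so its value is the sum of the $H$ expected rewards. Put $\nu=H$ and $\alpha=1$.
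2. Each state holds a copy at step 1, and later rewards vanish. We average over the initial state. Put $\nu=S$ and $\alpha=1/S$.
3. State 1 pays 0 and moves uniformly to $\{3,\dots,S\}$. These states hold copies at steps $h\ge3$, pay 1 earlier, and move to state 2. State 2 is absorbing and pays 1. Then $W_{i,h}(2)-W_{i,h}(s)$ is at most 1 for $s\ge3$ and at least 1 for $s=1$, so state 1 is always worst. By (2), each of the $\nu=(H-2)(S-2)$ copies enters $V_{i,1}(2)$ with weight $\alpha=R(1-R)/(S-2)$.

In each case a player may deviate separately in every copy. Averaging over the active players gives
$$\mathsf{gap}(\pi)\ge\frac{\alpha}{C\ell(n+3)}\sum_{\text{copies}}\Gamma .\tag{7}$$

Consider an RMG algorithm with budget $\nu cpN/n$. Place a given game at a uniformly random position and generate the other copies internally. This yields a one-shot algorithm with at most $cpN/n$ expected queries, so (5) holds for a random copy.

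Consequently, with probability at least $(0.45-0.2)/0.8>0.31$, at least a fifth of the copies have $\Gamma\ge\kappa\Delta/100$. With probability $0.99$, the average of $\Gamma^-$ is at most $\kappa\Delta/1000$. By (7), with probability at least $0.29$, no reward is clipped and
$$\mathsf{gap}(\pi)>c\,\nu\alpha\,p^{1/4}/(N\ell^2).$$

Put $N_0=c\,\nu\alpha\,p^{1/4}/(\varepsilon\ell^2)$. The hypotheses give $2p\le N_0\le A^{m-3}$. We can thus choose $n\le m-3$ sets $\mathcal B_i$ with sizes in $[2,A]$ and $N\in[N_0/2,N_0]$. The algorithm then fails with probability above $1/4$ on some instance, so
$$\mathsf N^\star_{\rm rew}\ge\nu cpN/n=\widetilde\Omega(\nu^2\alpha A^{5/4}/\varepsilon).$$
The first two kernels give (a), and the third gives (b). ∎

## 5 Discussion

At high accuracy, the rate of Jiao and Li (2024) can be improved by the factor $(1-R)^2$ until it meets a second cost, whose exponent in the number of actions is $5/4$. This cost comes from unknown rewards and is present even when all observations are exact.

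Two gaps remain. Near $R=1$, our bounds on the second term differ by $\min\{H^2,S,A^{1/4}\}$. After the first step, (2) then depends mainly on each agent's worst state, so solving every state may be wasteful. Also, we have not optimized the additive term $HSd^5$, which limits the accuracy range in Corollary 1(iii).

## A Proof of technical lemmas

### A.1 Proof of Lemma 1

Apply Gram–Schmidt to the noise in successive answers. After subtracting a linear combination of earlier answers and rescaling, answer $t$ becomes
$$\langle a_t,\omega\rangle+\langle e_t,\zeta\rangle .$$
Here $a_t,e_t$ depend only on the first $t$ queries, and the $e_t$ are orthogonal with norm 0 or 1. If $e_t\ne0$, the noise is standard Gaussian given the past.

Let $Q_t$ be the first $t$ queries. Let $P_t$ project onto the subspace $\Omega_t$ of vectors in $\Omega$ that vanish on $\overline{Q_t}$, and let $P_0$ project onto $\Omega$. Before answering query $t$, the simulator reads $\omega$ on $\overline{Q_t}$, which determines $(I-P_t)\omega$.

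For $\omega'\in\Omega_t$, the hypothesis gives $\langle a_r,\omega'\rangle=\langle e_r,z\rangle$ for all $r\le t$. Bessel's inequality yields
$$J_t:=P_t\Big(C_1^2I-\sum_{r\le t}a_ra_r^\top\Big)P_t\succeq0 .$$
Moreover, $e_t=0$ implies $P_ta_t=0$.

The simulator keeps a vector $Y_t$ whose law, given the answers so far, is $\mathsf{Normal}(J_t\omega,J_t)$. It obtains $Y_0$ by applying $C_1^2P_0$ to its observation. At time $t$ it forms
$$Y'=P_tY_{t-1}-P_tJ_{t-1}(I-P_t)\omega\sim\mathsf{Normal}(J'\omega,J'),$$
where $J'=J_t+aa^\top$ and $a=P_ta_t$.

If $e_t=0$, the answer is known and $Y_t=Y'$. Otherwise, consider independent variables $F\sim\mathsf{Normal}(\langle a,\omega\rangle,1)$ and $Y_t\sim\mathsf{Normal}(J_t\omega,J_t)$. The statistic $aF+Y_t$ has the law of $Y'$, and it is sufficient for $\omega$ by the factorization criterion. The simulator draws $(F,Y_t)$ conditionally on $aF+Y_t=Y'$, which requires no knowledge of $\omega$. Then $F+\langle a_t,(I-P_t)\omega\rangle$ supplies the answer, and the invariant persists. ∎

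### A.2 Proof of Lemma 2

For $b,x\in\mathcal B$, consider the path $v_i=(x_1,\dots,x_i,b_{i+1},\dots,b_n)$, $0\le i\le n$. The functions $\psi^{b,x}_i=\mathbb 1_{v_{i-1}}-\mathbb 1_{v_i}$ form a transfer with total $\mathbb 1_b-\mathbb 1_x$.

Given the evaluated set $Q$, let $\overline Q$ consist of those $b$ whose path to a uniform $x$ meets $Q$ with probability above $1/4$. This set contains $Q$ and increases with $Q$. Each $v_i$ is uniform when $b$ and $x$ are independent and uniform, so $|\overline Q|\le4(n+1)|Q|$.

Let $\omega\ne0$ have sum zero and be supported on $\mathcal U=\mathcal B\setminus\overline Q$. For $b,b'\in\mathcal U$, at least half of all $x$ make both paths avoid $Q$. With $x$ uniform among those, define
$$w=\frac1{|\mathcal U|}\sum_{b,b'\in\mathcal U}\omega(b)\,\mathbb E_x\big[\psi^{b,x}-\psi^{b',x}\big].$$
This transfer has total $\omega$ and vanishes on $Q$.

Put $h=|\omega|+\|\omega\|_1\mathbb 1_{\mathcal U}/|\mathcal U|$, so that $\|h\|\le2\|\omega\|$. Pointwise, $|w_i|\le2(K_{i-1}+K_i)h$. Hence $\|w\|\le8\sqrt n\|\omega\|$. Lemma 1 now applies with $z=(\mathcal M\omega-w)/(9\sqrt n)$ and $C_1=1$. ∎

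### A.3 Proof of Lemma 3

**Step 1: reducing entries to columns.** By Lemma 2, the algorithm can be simulated from $M+\xi$, with $\xi$ standard Gaussian, and a set $Q$ of at most $\kappa^2pN$ exact entries of $M$. We apply Lemma 1 again, with parameter $G$, noise $(\Xi,\xi)$, and $\Omega$ the matrices with zero row sums.

Let $Q_b$ be the rows read in column $b$. Let $\overline Q$ consist of the whole columns with $|Q_b|>\kappa p$. There are at most $\kappa N$ of them; call the set of other columns $\mathcal U$. Let $J$ be the set of rows read more than $\kappa N$ times, so that $|J|\le\kappa p$.

For $b\in\mathcal U$, put $J_b=J\cup Q_b$. Define
$$I_bx=\Pi_E\big((\Pi_E)_{J_b,J_b}^{-1}\,x_{J_b}\big),$$
extending the inner vector by zeros. Then $I_bx$ lies in $E$ and agrees with $x$ on $J_b$. By (3), $\|I_bx\|\le2\|x_{J_b}\|$.

Let $\bar I$ be the average of $I_b$ over $\mathcal U$. It maps $E_J=\{x\in E:x_J=0\}$ into itself. For $x\in E_J$,
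$$\|\bar Ix\|^2\le\frac4{|\mathcal U|}\sum_{b\in\mathcal U}\|x_{Q_b}\|^2\le8\kappa\|x\|^2\le\|x\|^2/4 .$$

Take $\omega\in\Omega$ vanishing on $\overline Q$, with columns $\omega_b$. Let $y$ be the average of $I_b\omega_b$ over $\mathcal U$. The zero row sums give $y\in E_J$, and $\|y\|\le2\|\omega\|/\sqrt{|\mathcal U|}$. So there is $x\in E_J$ with $x-\bar Ix=y$ and $\|x\|\le2\|y\|$.

Set $z_b=I_b\omega_b-(x-I_bx)$ for $b\in\mathcal U$, and $z_b=0$ otherwise. The matrix $z$ has columns in $E$ and zero row sums. It agrees with $\omega$ on $Q$, and $\|z\|\le14\|\omega\|$. Shifting the noise by $(z,\omega-z)$ reproduces $\omega$ in every observation, and this shift has norm at most $21\|\omega\|$.

By Lemma 1, the algorithm can be simulated by a learner that knows $v$, sees $Y_b=21g_b+\mathsf{Normal}(0,I)$ for all $b$, and *opens* at most $\kappa N$ columns to read $g_b$ exactly. If $|\mathcal L(\mu)|\le\kappa N$, let it finally open those columns too.

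**Step 2: few special columns are opened.** Let $\mathcal E$ be the event that $k/2$ columns of $T$ are opened. Fix the learner's seed. We change the measure twice.

Under $\mathbb P'$, the vector $v$ is replaced by an independent $\mathsf{Normal}(0,k\gamma^2I)$ vector. Fix $T$ and $O\subset T$ with $|O|=k/2$. The event that $O$ consists of the first $k/2$ special columns opened depends only on $(Y,g_O,v)$.

Under $\mathbb P$, given $(T,Y,g_O)$, the vector $v$ is Gaussian with covariance
$$\frac{k\gamma^2}{2(1+p^{-1/2})}I\succeq\frac{k\gamma^2}4I .$$
On $\{\|v\|^2\le2pk\gamma^2\}$, its density is therefore at most $(2e)^p$ times its density under $\mathbb P'$. Summing over $O$ and averaging over $T$,
$$\mathbb P(\mathcal E)\le e^{-cp}+(2e)^p\,\mathbb P'(\mathcal E).$$

Under $\mathbb P''$, we also change the law of each $Y_b$, $b\in T$, from $\mathsf{Normal}(0,(1+p^{-1/2})I)$ to $\mathsf{Normal}(0,I)$. We keep the law of $g_b$ given $Y_b$. A Gaussian integral gives
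$$\mathbb E''\big[(d\mathbb P'/d\mathbb P'')^2\big]=(1-1/p)^{-pk/2}\le e^k .$$

Under $\mathbb P''$, the set $T$ is independent of $(Y,v)$. At most $2\kappa N$ columns are opened, and each new one is special with conditional probability at most $2k/N$. A union bound over the times of the hits gives $\mathbb P''(\mathcal E)\le(8e\kappa)^{k/2}$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E)\le e^{-cp}+(2e)^pe^{k/2}(8e\kappa)^{k/4}\le0.02$$
for small $\kappa$ and large $p$, since $k=p/32$.

**Step 3: small regret needs many special columns.** Let $\Pi$ project onto $E^\perp$. Then
$$\Pi M\mu=\sum_{b\in T}(\mu(b)-1/N)\,\Pi g_b .$$
A standard Gaussian $r\times k$ matrix has least singular value at least $\sqrt r-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $r=p/2$. With probability $0.99$, every $\mu$ satisfies
$$\|M\mu\|_\infty\ge\frac{\|\Pi M\mu\|}{\sqrt p}\ge\frac\gamma4\Big(\sum_{b\in T}(\mu(b)-1/N)^2\Big)^{1/2}.$$
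If $|\mathcal L(\mu)|\le\kappa N$ and $\mathcal E$ fails, at least $k/2$ special columns have mass below $1/(2N)$. The right side is then at least $\gamma\sqrt{k/2}/(8N)=\Delta/1344$. ∎

## B Proof of Theorem 1

We first show that Algorithm 1 finds a $4\delta$-CCE with
$$\widetilde O\big(d\sigma^2/\delta^2+d^{5/4}/\delta+d^2\lambda^3\big)\tag{8}$$
queries. Throughout, $\log(1/\delta)=O(\ell)$.

### B.1 Preliminary lemmas

The Brascamp–Lieb inequality (1976) says the following. If $V-V_0$ is convex and $\nabla^2V_0\succ0$, then $\mathrm{Var}(u\cdot y)\le\mathbb E[u^\top(\nabla^2V_0)^{-1}u]$ under the density proportional to $e^{-V}$. This also holds on a convex subset of an affine subspace.

Every update multiplies $f$ by a log-concave function, so we may take $V_0=d\sum_jy_j\log y_j$. Thus
$$\mathrm{Var}_f(y\cdot u)\le\frac1d\sum_j\bar y_ju_j^2,\qquad\rho(u)^2\le\frac2d\sum_j\bar y_ju_j^2.\tag{9}$$

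**Lemma 4.** For $X=y\cdot u$ under $f$, we have $\rho(u)\le C\,\mathbb E|X|$ and
$$\mathbb EX^-\le C\rho(u)\min\{\sqrt d,\,-\log\mathbb P(X\ge0)\}.$$

*Proof.* The variable $X$ is log-concave. Hence its tail functions are log-concave and $(\mathbb EX^2)^{1/2}\le C\mathbb E|X|$ (Lovász and Vempala, 2007). Also $\rho(u)^2\le\mathbb EX^2\le d\rho(u)^2$. This gives the first claim and the bound with $\sqrt d$.

The remaining bound is immediate for constant $X$. Otherwise, let $\varsigma\le\rho(u)$ be the standard deviation and $x_0$ the median. By Chebyshev's inequality, each tail is at most $1/4$ at distance $3\varsigma$ from $x_0$. By log-concavity, each tail at least halves over every interval of length $3\varsigma$ beyond the median.

If $x_0\ge0$, this gives $\mathbb EX^-\le6\varsigma\,\mathbb P(X<0)$. If $x_0<0$, it gives $-\log\mathbb P(X\ge0)\ge c(1+|x_0|/\varsigma)$, while $\mathbb EX^-\le|x_0|+\varsigma$. ∎

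**Lemma 5.** The test at a level $z\le1$ can be run with error probability $e^{-C\ell}$ using $\widetilde O(d^{1/4}/z+\sigma^2/z^2)$ queries.

*Proof.* If $z<d^{-3/4}$, estimate $u=U(\mathbf a)$ to accuracy $z\sqrt d/8$. By (9), this determines $\rho(u)$ to within less than $z/4$. The cost is $\widetilde O(d+\sigma^2/z^2)$, and $d\le d^{1/4}/z$.

Otherwise, write $\rho(u)^2=u^\top Fu$, where $F\preceq(2/d)\,\mathrm{diag}(\bar y)$. Draw a coordinate $j\sim\bar y$ and one sample $\tilde u_j\in[-1,1]$ of it. Form the vector with $\tilde u_j/\bar y_j$ in position $j$ and zeros elsewhere.

Let $\hat u,\hat u'$ be independent averages of $q$ such vectors. They have mean $u$ and covariance $\Sigma\preceq\mathrm{diag}(\bar y)^{-1}/q$. So $\hat u^\top F\hat u'$ has mean $\rho(u)^2$ and variance
$$2u^\top F\Sigma Fu+\mathrm{tr}(F\Sigma F\Sigma)\le\frac{4\rho(u)^2}{dq}+\frac4{dq^2}.$$
Take $q=\lceil C/(z^2\sqrt d)\rceil=O(d^{1/4}/z)$. By Chebyshev's inequality, comparing the statistic with $z^2/2$ is correct with probability at least $2/3$. Take the majority of $O(\ell)$ trials. ∎

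### B.2 Main argument

Call a round *faulty* if a test errs or an estimate misses its accuracy. This has probability $e^{-C\ell}$, with $C$ as large as we wish. Costs, rates and the truncated increments below are all bounded by $e^{O(\ell)}$, so faulty rounds contribute negligibly to the expectations.

**Step 1: the potential decreases.** Let $\Lambda$ be the sum of the rates. By the *intensity* of a quantity we mean $\Lambda$ times its conditional expectation in the next round. Let $\Psi$ start at the initial value of $\Phi$ and have the increments of $\Phi$, truncated below at $-\sqrt d$. Then $\Psi\ge\Phi$.

Put $X=y\cdot U(\mathbf a)$, with $y\sim f$ and $\mathbf a\sim x(\bar y)$ independent. Let $\Theta=\mathbb E(X+z_0)^-$. By (1), $\mathbb EX=0$, so
$$\mathbb E|X|\le2(\Theta+z_0).\tag{10}$$

Given $\mathbf a$, the total rate of accepted probes is within constant factors of $K(\rho(U(\mathbf a))+z_0)$. Also $\rho(U^+)\le\rho(U(\mathbf a))+z_0$ and $y\cdot U^+\le X+z_0$. By Lemma 4 applied to $U^+$, cuts decrease $\Psi$ with intensity at least $cK\Theta$. Choose $K$ so that this is at least $3\Theta$. By Lemma 4 and (10), the number of cuts has intensity $O(\Theta+z_0)$.

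For a tilt, put $\xi=\widehat U-U(\mathbf a)$, and let $\widetilde X$ be $X$ clipped to $[-3B,3B]$. Since $\|\xi\|_\infty\le B$,
$$\min\{y\cdot\widehat U,2B\}\le\bar y\cdot\xi+(y-\bar y)\cdot\xi+\widetilde X .$$
We have $5\eta B\le1$, and $e^t\le1+t+t^2$ on $[-1,1]$. With (9), the increment of $\Phi$ is thus at most
$$\eta\Big[\bar y\cdot\xi+\mathbb E_f\widetilde X+2\eta\big(\mathbb E_f\widetilde X^2+B^2/d\big)-2\delta\Big].$$
This expression is at least $-1$, so it also bounds the increment of $\Psi$.

Now average over $\mathbf a$ and $\xi$. We have $\mathbb E\xi=0$, $\mathbb E\widetilde X\le\Theta$, and $\mathbb E\widetilde X^2\le6B(\Theta+z_0)$. Substituting the parameters, tilts increase $\Psi$ with intensity at most $2\Theta-1.6\delta$. Including cuts and faulty rounds, the increment of $\Psi$ has intensity at most $-(\Theta+\delta)$.

Initially $\Psi\le d\log d$. Up to termination, $\Psi\ge-d\log(2e/\delta)-\sqrt d$. Optional stopping gives
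$$\mathbb E\sum_{\text{rounds}}(\Theta+\delta)/\Lambda=O(d\ell).\tag{11}$$

**Step 2: counting queries.** A cut needs an estimate to accuracy $z_0/2$, shifted up by $z_0/2$ and clipped at 1. Note that $d\sigma^2/\lambda=\sigma^2$ for both choices of $\lambda$. Up to logarithms, the query intensities are:

- for tilts, $\eta^{-1}d(1+\sigma^2/B^2)\lesssim d\lambda^3\delta+\sigma^2/\delta$;
- for tests, $d^{1/4}+\sigma^2/\delta$, by Lemma 5;
- for cuts, $(\Theta+z_0)\,d(1+\sigma^2/z_0^2)\le(\Theta+\delta)(\lambda d+\sigma^2/\delta^2)$.

Their sum is $(\Theta+\delta)\,\widetilde O(d\lambda^3+\sigma^2/\delta^2+d^{1/4}/\delta)$. By (11), the expected cost obeys (8).

Restart any run that exceeds twice this bound, for at most $O(\ell)$ attempts. Each round makes a query, so there are $e^{O(\ell)}$ rounds. With probability $1-e^{-C\ell}$, some run terminates and no round is faulty.

**Step 3: extracting an equilibrium.** Suppose the terminating run made $I$ tilts, with profiles $\mathbf a_t$, estimates $\widehat U_t$ and errors $\xi_t$. Consider the family consisting of $U^+-\delta\mathbf 1$ for each cut, and of
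$$F_w=\sum_{t=1}^I\big[w_t\widehat U_t+2B(1-w_t)\mathbf 1\big]+(d/\eta-3I\delta)\mathbf 1,\qquad w\in\{0,1\}^I.$$

Suppose some $y^\star$ in the simplex had nonnegative inner product with the whole family. Shrink the simplex towards $y^\star$ by the factor $\delta/2$. On the resulting set, each $y\cdot U^+$ and $y\cdot\widehat U_t$ is within $\delta$ of its value at $y^\star$. So $f\ge e^{-d}$ there, and $\int f\ge e^{-d}(\delta/2)^{d-1}$. This contradicts termination. By the minimax theorem, some convex combination of the family is entrywise negative, and it can be found from the data.

The errors $\xi_t$ are martingale differences whose coordinates are sub-Gaussian with variance proxy $B^2/(C\ell)$. A union bound over coordinates and values of $I$ gives, with probability $1-e^{-C\ell}$,
$$\Big\|\sum_t\xi_t\Big\|_\infty\le B\sqrt I\le I\delta+B^2/\delta\le I\delta+d/\eta .$$
Write $w_t\widehat U_t=w_tU(\mathbf a_t)+\xi_t-(1-w_t)\xi_t$. Since $\|\xi_t\|_\infty\le B$ and $B\ge4\delta$,
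$$F_w\ge\sum_tw_t\big(U(\mathbf a_t)-4\delta\mathbf 1\big).$$
Likewise, $U^+-\delta\mathbf 1\ge U(\mathbf a)-4\delta\mathbf 1$ for each cut. We therefore know a nonnegative combination of vectors $U(\mathbf a)-4\delta\mathbf 1$ that is entrywise negative. Normalizing its weights gives a $4\delta$-CCE.

**Step 4: backward induction.** Put $\delta=\varepsilon/(6HL)$, $L_h=\sum_{t=h}^H(1-R)^{t-h}\le L$, and $\widehat V_{i,H+1}=0$. Suppose $\max\widehat V_{i,h+1}-\min\widehat V_{i,h+1}\le L_{h+1}$. At $(h,s)$, solve the game
$$u_i(\mathbf a)=\frac1L\Big[r_{i,h}(s,\mathbf a)+(1-R)P^0_{h,s,\mathbf a}\big(\widehat V_{i,h+1}-\min\widehat V_{i,h+1}\big)\Big].$$
One query gives an unbiased sample in $[0,L_h/L]$ with $\sigma=1-R$. If $P^0$ is known or deterministic, then $\sigma=0$.

Let $\pi_h(\cdot|s)$ be the output $\mu$. Sample each profile in its support $1+\lceil C\ell\mu(\mathbf a)\sigma^2/\delta^2\rceil$ times, and let $\hat u_i$ be the $\mu$-weighted mean. The cost is within (8), and Hoeffding's inequality gives $|\hat u_i-\mathbb E_\mu u_i|\le\delta$. Set $\widehat V_{i,h}(s)=\min\widehat V_{i,h+1}+L\hat u_i$, which preserves the induction hypothesis.

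The robust Bellman operators are monotone and commute with adding constants. After a union bound over $(h,s)$, induction gives, for every deviation $\pi_i'$,
$$V^\pi_{i,1}\ge\widehat V_{i,1}-HL\delta,\qquad V_{i,1}^{\pi_i'\times\pi_{-i}}\le\widehat V_{i,1}+5HL\delta .$$
Thus $\mathsf{gap}(\pi)\le\varepsilon$. Multiplying (8) by $HS$ proves the theorem. ∎

## C Proof of Theorem 3

Both parts use the random-position reduction from Step 4 of Section 4.2.

### C.1 Proof of part (a)

We adapt the instance of Jiao and Li (2024) so that all states but one tie for worst under the optimal policy. Only player 1's action matters. State $S$ is absorbing and pays 1. Every other state $s$ pays 0, moves to $S$ with probability $1/(8L)+\vartheta\mathbb 1\{a_1=\theta_{h,s}\}$, and otherwise stays. The $\theta_{h,s}$ are independent and uniform, and $\vartheta=C\varepsilon/((1-R)HL)\le1/(8L)$.

Define
$$D_h(s)=W^\pi_{1,h}(S)-W^\pi_{1,h}(s),\qquad e_h(s)=1-\pi_h(a_1=\theta_{h,s}|s),\qquad\varkappa=(1-R)\Big(1-\frac1{8L}-\vartheta\Big).$$
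Then $D_h=1+(\varkappa+(1-R)\vartheta e_h)D_{h+1}$. The policy with $e\equiv0$ has $D_h^\star=\sum_{t=0}^{H-h}\varkappa^t$ at every $s<S$.

Apply (2), bound maxima over $s<S$ from below by averages, and unroll the recursion. With $\bar e_h$ the average of $e_h$,
$$\mathsf{gap}(\pi)\ge(1-R)\vartheta\sum_{h\le H/2}\bar e_hD^\star_{h+1}\Big(\varkappa^{h-1}+R\,\frac{1-\varkappa^{h-1}}{1-\varkappa}\Big).$$
Since $1-\varkappa\le5/(4L)$, we have $\varkappa^t\ge3/8$ for $t\le L/2$. Hence $D^\star_{h+1}\ge3L/16$. The last factor is at least $3/8$ if $L=H$, and at least $4/5$ if $L=1/R$. So the gap exceeds $\varepsilon$ whenever the average of these $\bar e_h$ is at least $1/2$.

Suppose a random pair $(h,s)$, with $h\le H/2$ and $s<S$, receives at most $q=cA/(L\vartheta^2)$ queries in expectation. Stop the run after $100q$ such queries, which changes it with probability at most $0.01$.

Compare with the instance that has no favored action at this pair. Averaged over $\theta_{h,s}$, the KL divergence of that instance's transcript from the true one is at most $(100q/A)\cdot16L\vartheta^2$. For small $c$ and large $A$, Pinsker's inequality gives $\mathbb Ee_h(s)\ge0.9$. The average error is then at least $1/2$ with probability at least $0.8$. Thus $\Omega(HSq)$ queries are necessary. ∎

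### C.2 Proof of part (b)

Let $\alpha=0.01$. Draw independent uniform $t_1,\dots,t_A\in\mathcal B$ and $\theta\in[A]$. When player 1 plays $j$ and $n$ other players play $b$, player 1 receives $-\alpha\mathbb 1\{b=t_j,\,j\ne\theta\}$. The others receive $\mathsf T(\phi_j)(b)$, where $\phi_j=\alpha(\mathbb 1_{t_j}-1/N)$.

Every player can guarantee zero, player 1 by playing $\theta$. Under $\mu$, the payoffs sum to $\alpha(\mu(\theta,t_\theta)-1/N)$.

Take an algorithm with at most $cAN/n$ expected queries, and stop it at $1/\alpha$ times this number. By Lemma 2, it reduces to a learner that sees each $\phi_j+\mathsf{Normal}(0,I)$ and reads entries $\phi_j(b)$. Let it finally read the at most $2N$ pairs with $\mu(j,b)\ge1/(2N)$. For small $c$ and large $A$, it reads at most $\alpha^2AN$ entries.

Until it reads $(\theta,t_\theta)$, its run agrees with the run in which the condition $j\ne\theta$ is dropped. That run is independent of $\theta$, so it reads more than $\alpha N$ entries of row $\theta$ with probability at most $\alpha$.

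For fixed $j$, the first $\alpha N$ reads in row $j$ contain $t_j$ with probability at most $2\alpha$. Indeed, removing the spike changes the law of the noisy row by at most $\alpha$ in total variation, and the search is then blind. So with probability at least $0.96$, the payoffs sum to at most $-\alpha/(2N)$.

Place independent copies at all $s\ge2$ and $h\ge2$, with rewards $1/2+u_i/(C\ell)$. All other rewards are $1/2$, and all transitions lead to state 1. By (2) and the guarantees, player $i$ can gain
$$\frac R{C\ell}\sum_{h\ge2}\max_{s\ge2}\big(\mathbb E_{\pi_h(\cdot|s)}u_i^{h,s}\big)^- .$$
With budget $(H-1)(S-1)cAN/n$, with probability at least $0.9$ no reward is clipped and at least half of the copies show the deficit. Then at least half of the steps contain such a copy, and $\mathsf{gap}(\pi)>cRH/(N\ell^2)$. Choosing $N\asymp RH/(\varepsilon\ell^2)$ as in Section 4.2 finishes the proof. ∎

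## D Proof of Corollary 1

Parts (i) and (ii) follow from Theorem 2 and the second bound of Theorem 1, since $A^2\le A^{5/4}/\varepsilon$.

For (iii), first let $R\le1/2$. The first term then dominates the second. The upper bound is Theorem 1 of Jiao and Li (2024), which gives $\widetilde O(H^3SmAL/\varepsilon^2)$ for all $R<1$ and $\varepsilon\le H$. The lower bound is Theorem 3(a).

Now let $R>1/2$, so that $L\le2$. Theorem 1 gives the upper bound, because $A^5\le A^{5/4}/\varepsilon$. Theorems 2(a) and 3(b) give the second term of the lower bound. Theorem 3(a) gives the first term if $\varepsilon\le c_0(1-R)H$. Otherwise that term is $O(HSA)$ and is covered by Theorem 3(b). ∎
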